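# A Tight $\sqrt k$ Bound for Oblivious Routing in Directed Networks and Related Results

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every directed network with $k$ commodities has a fractional oblivious routing with competitive ratio at most $\sqrt k$, for congestion or for any other prescribed monotone norm. For congestion this is tight up to an additive $1/2$ for infinitely many $k$, and it shows that the worst-case ratio for all pairs of $n$ nodes is $\Theta(n)$. For fixed $\epsilon$, minimum-cost flows for only $\tilde O(\sqrt k)$ random commodities yield length functions from which every commodity can compute its own route, with congestion ratio $(2+\epsilon)\sqrt k$ with high probability. For undirected networks with $\tau$ terminals and a prescribed monotone norm of the edge loads, the ratio is at most $\tau^{3/4}$ and can exceed $\tau^{0.508}$.

## 1 Introduction

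In the *oblivious routing* problem one must choose a unit flow for each commodity of a capacitated network before any demands are known. When the demands arrive, each unit flow is scaled by its demand. The *competitive ratio* is the largest factor by which the resulting congestion can exceed the optimum of the concurrent flow problem. We write $n$, $m$, $k$, and $\tau$ for the numbers of nodes, arcs, commodities, and terminals. All flows are fractional.

The concurrent flow algorithms of Leighton et al. [15] and Goldberg [10] start from such a routing. Each commodity uses a scaled maximum flow, which gives ratio $k$. Goldberg's algorithm then improves the flow, for the given demands, by rerouting uniformly random commodities. We ask how good the starting point can be without knowledge of the demands, and how many random commodities must be examined to find it.

For undirected networks with edge capacities, Räcke [16] obtained ratio $O(\log n)$, and Englert and Räcke [8] extended this to $p$-norms. For directed networks, Azar et al. [1] showed that the best routing can be found by linear programming and that its ratio can be $\Omega(\sqrt n)$. Hajiaghayi et al. [11] proved an upper bound of $O(\sqrt k\,n^{1/4}\log n)$. The polynomial factor in $n$ comes from the directed flow-cut gap. The bound on that gap was recently improved [3], but the gap itself is polynomial [6]. For all pairs, Ene et al. [7] raised the lower bound to $\Omega(n)$.

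We prove the following results.

1. Every network has a $\sqrt k$-competitive routing for any prescribed monotone norm. For congestion in directed networks, the ratio can exceed $\sqrt k-1/2$ whenever a projective plane with $k$ points exists. The worst case is $\Theta(\sqrt k)$ for every pattern of source-sink pairs, and $\Theta(n)$ for all pairs.
2. For the $p$-norm of the arc congestions, the worst-case ratio in directed networks is $\Theta(k^{(p-1)/(2p)})$.
3. For congestion and fixed $\epsilon$, ratio $(2+\epsilon)\sqrt k$ is reached with high probability after $O(\sqrt k\log m\log\log k)$ minimum-cost flow computations on random commodities. Each commodity then finds its own route with $O(\log m\log\log k)$ more. Any scheme of this kind must examine $\Omega(\sqrt k)$ commodities.
4. In undirected networks, every monotone norm of the edge loads admits ratio $\tau^{3/4}$. Some such norms force $\Omega(\tau^{61/120}/\log^2\tau)$, so $k$ cannot be replaced by $\tau$ in the first result. We do not determine the exact exponent here.

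The closest earlier argument we know is in robust optimization. Bertsimas and Goyal [2] show that affine policies lose a factor $O(\sqrt k)$ in two-stage covering programs with $k$ uncertain right-hand sides. Their policies have a constant term and so are not oblivious routings, but their partition argument can be adapted to give congestion ratio $O(\sqrt k)$ with a larger constant. We have not found this consequence in print, and the later paper [7] quotes the bound of [11].

Our upper bounds use a different method. They combine minimax duality, as in [8, 16], with eigenvalue estimates of the kind used for nuclear operators [13]. The first is an analogue of the Kadec–Snobar theorem [12]. Our algorithm combines the uniform selection of [10], length updates as in [9], and the online-to-batch argument of learning theory [5].

Section 2 fixes notation and Section 3 develops dual certificates. Sections 4 and 5 prove the upper and lower bounds. The algorithm is stated in Section 6 and analyzed in Section 7. Section 8 contains remarks.

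## 2 Definitions and Notation

A network is a directed or undirected graph $G=(V,E)$, possibly with parallel arcs, with positive capacities $u$. The commodities are distinct pairs $(s_i,t_i)$, $1\le i\le k$, of distinct nodes, each joined by a path. Their endpoints are the *terminals*.

A *flow* $f_i\in R^E$ of commodity $i$ is a nonnegative combination of incidence vectors of simple $s_i$–$t_i$ paths. Its *value* $|f_i|$ is the sum of the coefficients. A multicommodity flow is a tuple $f=(f_1,\dots,f_k)$, and its *load* on $e$ is $f(e)=\sum_i f_i(e)$. We write $a\circ b=\sum_e a(e)b(e)$. Every length function $\ell\ge0$ satisfies
$$|f_i|\,dist_\ell(s_i,t_i)\le \ell\circ f_i. \tag{1}$$

A norm is *monotone* if $|a|\le|b|$ entrywise implies $\|a\|\le\|b\|$. A *cost* is a monotone norm on $R^{k\times E}$. It is a *load cost* if it is obtained by applying a monotone norm on $R^E$ to the loads. Examples of load costs are the *congestion* $\max_e f(e)/u(e)$, the *$p$-norm cost* $(\sum_e (f(e)/u(e))^p)^{1/p}$, and congestion with respect to node capacities.

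Let $OPT(d)$ be the least cost of a multicommodity flow with values $d=(d_1,\dots,d_k)$. A *routing* $r$ is a multicommodity flow with all values equal to one. It is *$\rho$-competitive* if
$$\|(d_1r_1,\dots,d_kr_k)\|\le\rho\,OPT(d)\qquad\text{for all } d\ge0 .$$
The routing may depend on the network, the pairs, and the cost, but not on $d$.

## 3 Dual Certificates

A *scenario* $\omega$ consists of a multicommodity flow $g^\omega$ with $\|g^\omega\|\le1$ and nonnegative length functions $\ell^\omega_1,\dots,\ell^\omega_k$ such that
$$\sum_i\ell_i^\omega\circ f_i\le\|f\|\qquad\text{for all nonnegative } f\in R^{k\times E}.$$
For a load cost we require these length functions to be equal and denote them by $\ell^\omega$. Let $d_i^\omega=|g_i^\omega|$. Given a probability distribution on finitely many scenarios, define
$$L_i=\mathbf E\,[d_i^\omega\ell_i^\omega],\qquad \delta_i=dist_{L_i}(s_i,t_i).$$

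**Lemma 3.1** If $\sum_i\delta_i\le\rho$ for every such distribution, then a $\rho$-competitive routing exists.

*Proof.* The routings form a compact convex set, on which $h_\omega(r)=\sum_i d_i^\omega\,\ell_i^\omega\circ r_i$ is linear.

If $r$ is not $\rho$-competitive, choose $d$ with $OPT(d)=1$ for which $r$ costs more than $\rho$. Take an optimal flow for $d$ and a supporting functional of the norm at $(d_ir_i)_i$. For a load cost, take the functional on the loads. By monotonicity it can be chosen nonnegative. This gives a scenario with $h_\omega(r)>\rho$.

Suppose no routing is $\rho$-competitive. Then the open sets $\{r:h_\omega(r)>\rho\}$ cover all routings, and finitely many of them suffice. The minimax theorem gives a distribution on these scenarios such that $\sum_iL_i\circ r_i=\mathbf E\,h_\omega(r)>\rho$ for all $r$. Taking each $r_i$ to be a shortest path under $L_i$ gives $\sum_i\delta_i>\rho$. ■

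We will bound the distances $\delta_i$ by treating them as eigenvalues.

**Lemma 3.2** Let $w$ be nonnegative weights of total at most one on a finite set. Let $K_1,\dots,K_k$ be nonnegative matrices on this set with $\sum_iK_i\le1$ entrywise. Let $\theta_1,\dots,\theta_k\ge0$. Suppose that whenever $\theta_i>0$ there is a vector $z\ge0$ with $\sum_\alpha w(\alpha)z(\alpha)^2>0$ and
$$\theta_i z(\alpha)\le\sum_\beta K_i(\alpha,\beta)w(\beta)z(\beta)\qquad\text{for all }\alpha .$$
Then $\sum_i\theta_i\le\sqrt k$.

*Proof.* Scale $z$ so that $\sum_\alpha w(\alpha)z(\alpha)^2=1$. Multiply the hypothesis by $w(\alpha)z(\alpha)$ and sum over $\alpha$. The Cauchy–Schwarz inequality gives
$$\theta_i^2\le\sum_{\alpha,\beta}w(\alpha)w(\beta)K_i(\alpha,\beta)^2 .$$
Since $\sum_iK_i(\alpha,\beta)^2\le1$, we get $\sum_i\theta_i^2\le1$, and hence $\sum_i\theta_i\le\sqrt k$. ■

## 4 Upper Bounds

**Theorem 4.1** For every network with $k$ commodities and every cost, there is a $\sqrt k$-competitive routing.

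*Proof.* Fix a distribution $w$ on scenarios. Let $K_i(\alpha,\beta)=\ell_i^\beta\circ g_i^\alpha$. Then $\sum_iK_i(\alpha,\beta)\le\|g^\alpha\|\le1$. By (1),
$$\delta_id_i^\alpha\le L_i\circ g_i^\alpha=\sum_\beta K_i(\alpha,\beta)w(\beta)d_i^\beta .$$
If $\delta_i>0$, then $d_i^\alpha>0$ for some $\alpha$ of positive probability. Lemma 3.2, with $z(\alpha)=d_i^\alpha$, gives $\sum_i\delta_i\le\sqrt k$. Lemma 3.1 completes the proof. ■

In particular, all ordered pairs joined by a path can be routed with ratio less than $n$. The bound improves for $p$-norm costs.

**Theorem 4.2** For $1\le p<\infty$, every network has a $k^{(p-1)/(2p)}$-competitive routing for the $p$-norm cost.

*Proof.* For $p=1$, use shortest paths under $1/u$. Otherwise let $p'=p/(p-1)$ and fix a distribution on scenarios. Suppressing $\omega$, write
$$\gamma(e)=g(e)/u(e),\qquad a(e)=u(e)\ell(e),\qquad \varphi_i(e)=g_i(e)/g(e),$$
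with $0/0=0$. In each scenario $\sum_e\gamma(e)^p\le1$, $\sum_ea(e)^{p'}\le1$, and $\sum_i\varphi_i\le1$. Define
$$b_i=\mathbf E\sum_e\varphi_i(e)\gamma(e)^p,\qquad w(e)=\mathbf E\,a(e)^{p'} .$$
Both $\sum_ib_i$ and $\sum_ew(e)$ are at most one.

Fix $i$ with $\delta_i>0$, and let $y(e)=u(e)L_i(e)=\mathbf E\,[d_ia(e)]$. By (1), in each scenario $\delta_id_i\le\sum_{e'}y(e')\varphi_i(e')\gamma(e')$. Multiply by $a(e)$, take expectations, and apply Hölder's inequality:
$$\delta_iy(e)\le b_i^{1/p}\Big(\sum_{e'}\mathbf E\,[\varphi_i(e')a(e)^{p'}]\;y(e')^{p'}\Big)^{1/p'} . \tag{2}$$
Since $y\ne0$, we have $b_i>0$. Also $y$ vanishes wherever $w$ does. On the arcs with $w>0$, set
$$K_i(e,e')=\mathbf E\,[\varphi_i(e')a(e)^{p'}]/w(e),\qquad z(e)=y(e)^{p'}/w(e).$$
Then $\sum_iK_i\le1$, and the $p'$th power of (2) is the hypothesis of Lemma 3.2 for $\theta_i=(\delta_i/b_i^{1/p})^{p'}$. Put $\theta_i=0$ when $\delta_i=0$. We obtain
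$$\sum_i\delta_i=\sum_ib_i^{1/p}\theta_i^{1/p'}\le\Big(\sum_i\theta_i\Big)^{1/p'}\le k^{1/(2p')},$$
and Lemma 3.1 applies. ■

In an undirected network the distances $\delta_i$ form the diagonal of a matrix of low rank. This gives a bound independent of the number of pairs.

**Theorem 4.3** For every undirected network with $\tau$ terminals and every load cost, there is a $\tau^{3/4}$-competitive routing.

*Proof.* Fix a distribution on scenarios and consider only the commodities with $\delta_i>0$. Define
$$D_{ij}=dist_{L_i}(s_j,t_j),\qquad \mu_j=\mathbf E\,d_j^\omega,\qquad \bar g_j=\mathbf E\,g_j^\omega,\qquad w_j=\mathbf E\,[\ell^\omega\circ\bar g_j].$$
By convexity $\|\bar g\|\le1$, so $\sum_jw_j\le1$. Since $\delta_j>0$, both $\mu_j$ and $w_j$ are positive. Inequality (1) gives
$$\mu_jD_{ij}\le \mathbf E\,[d_i^\omega\,\ell^\omega\circ\bar g_j].$$
For every commodity $h$ and scenario $\omega$, it also gives
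$$\sum_iD_{hi}d_i^\omega\le L_h\circ\sum_ig_i^\omega\le\mu_h .$$
Combining these inequalities,
$$\sum_iD_{hi}D_{ij}\le\mu_hw_j/\mu_j. \tag{3}$$

Let $\phi_i(v)=dist_{L_i}(s_i,v)$ in the component of $s_i$, and let $\phi_i=0$ elsewhere. Define $Z_{ij}=\phi_i(t_j)-\phi_i(s_j)$. This matrix has trace $\sum_i\delta_i$. Its rank is at most $\tau$, since its columns are differences of $\tau$ fixed vectors. As the network is undirected, $|Z_{ij}|\le D_{ij}$.

Conjugate $Z^2$ by the diagonal matrix with entries $\sqrt{w_j}/\mu_j$. By (3), entry $(h,j)$ of the result has absolute value at most $\sqrt{w_hw_j}$. The result therefore has Frobenius norm at most one. By Schur's inequality, the complex eigenvalues $\lambda$ of $Z$ satisfy $\sum|\lambda|^4\le1$.

At most $\tau$ eigenvalues are nonzero, so Hölder's inequality gives $\sum_i\delta_i\le\sum|\lambda|\le\tau^{3/4}$. Now apply Lemma 3.1. ■

## 5 Lower Bounds

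**Directed networks** We first show that the constant in Theorem 4.1 cannot be improved.

**Theorem 5.1** Let $k=q^2+q+1$ for a prime power $q$. There is a directed network with $k$ commodities and a single sink in which every routing has congestion ratio greater than $\sqrt k-1/2$.

*Proof.* Take a projective plane of order $q$. Each point is a source and has arcs of capacity one to the $q+1$ lines through it. Each line has an arc of capacity one to the sink.

A routing sends $k$ units through $k$ lines. Hence some line $\Lambda$ receives at least one unit from its points. Give each point of $\Lambda$ demand $q+1/(q+1)$, and give the other points demand zero. The routing has congestion at least $q+1/(q+1)$.

These demands can be met with congestion one. Each point sends $1/(q+1)$ through $\Lambda$ and one unit through each of its other $q$ lines. No other line contains two of these points.

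Finally, $(q+\frac12+\frac1{q+1})^2>q^2+q+1$. ■

By adding isolated commodities and using the prime number theorem, the worst-case ratio is $(1-o(1))\sqrt k$ for all $k$. The order $\sqrt k$ does not depend on how the pairs share terminals.

**Theorem 5.2** For every set of $k$ ordered pairs on $\tau$ terminals, there is a directed network with $\tau+O(\sqrt k)$ nodes in which every routing of these pairs has congestion ratio $\Omega(\sqrt k)$.

*Proof.* Partition the terminals into $A$ and $B$ so that $k'\ge k/4$ pairs lead from $A$ to $B$. Call these the *main* pairs, and let $h=\lceil\sqrt{k'}\rceil$. A terminal is *light* if it lies in at most $h$ main pairs.

Assign each main pair to a *row* as follows. A light source puts all its pairs into one of $h$ common rows, chosen uniformly. A source with $\Delta>h$ main pairs has $\lceil\Delta/h\rceil$ private rows, and each of its pairs chooses one uniformly. Assign *columns* in the same way using the sinks. All choices are independent. There are at most $3h$ rows and $3h$ columns.

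Fix a main pair and count the other pairs that share both its row and its column. Those with the same source contribute at most one in expectation, and so do those with the same sink. The rest contribute at most $k'/h^2\le1$. By Jensen's inequality, the expected number of occupied row-column cells is at least $k'/4$. Fix such an outcome and choose one representative pair in each occupied cell.

For every row and column create an arc of capacity one on two new nodes. Join the sources of its pairs to its tail, and its head to their sinks, by arcs of capacity $k$. Each main pair now has exactly two paths, one through its row and one through its column. Give each remaining pair a direct arc of capacity $k^{-3/2}/2$.

We may assume that the routing is $\sqrt k$-competitive. A unit demand for one main pair has optimum at most one, so its route puts at most $1/2$ on all the direct arcs together. The representatives therefore put at least $k'/8$ on their own rows and columns.

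Some row or column, say a row, receives at least $k'/(48h)=\Omega(\sqrt k)$ from its representatives. Unit demands for these representatives can be met with congestion one, since their columns are distinct. ■

The *two-hub network* of size $h$ has sources $a_1,\dots,a_h$, sinks $b_1,\dots,b_h$, and two further nodes $v,v'$. The arcs $(a_j,v)$ and $(v',b_j)$ have capacity one, and we call them unit arcs. The arcs $(v,b_j)$ and $(a_j,v')$ have capacity $h$.

**Theorem 5.3** In the two-hub network with all $k=h^2$ source-sink pairs, every routing has ratio at least $\frac14k^{(p-1)/(2p)}$ for the $p$-norm cost.

*Proof.* Each path uses exactly one of the $2h$ unit arcs. One of them, say $(a_1,v)$, carries at least $h/2$. Give unit demand to each pair with source $a_1$. The routing costs at least $h/2$, while sending everything through $v'$ costs $(h+1)^{1/p}\le2h^{1/p}$. ■

**Undirected networks** An undirected network with many more commodities than terminals offers many detours. We construct one in which every detour is charged, while the charges seldom affect the intended flows. The graph is defined by equations in the manner of [14].

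Let $q$ be a large prime and $F$ the field with $q$ elements. Let $X=F^2$ and $Y=\{1,\dots,\lceil q^{2/3}\rceil\}^3\subseteq F^3$. For a *type* $c\in\{0,\dots,4\}$, define
$$\pi_c(x)=x_1+cx_2,\qquad\kappa_c(y)=y_1+cy_2+c^2y_3 .$$
Distinct elements of $X$ agree on at most one $\pi_c$. Distinct elements of $Y$ agree on at most two $\kappa_c$. Each $\kappa_c$ takes $O(q^{2/3})$ values on $Y$.

Let $\mathcal P$ be the space of polynomials of degree at most one in $x$ and at most two in $y$. Exactly 18 of its monomials are *mixed*, meaning that they involve both $x$ and $y$. Write $\Psi\in\mathcal P$ as $\Psi^{mix}+\Psi^x+\Psi^y$, with the constant term in $\Psi^x$, and identify $\Psi^{mix}$ with its coefficient vector.

The sources are the pairs $s=(y,z)\in Y\times F^{18}$, and the sinks are the pairs $t=(x,z')\in X\times F^{18}$. They act linearly on $\mathcal P$ by
$$s(\Psi)=z\cdot\Psi^{mix}-\Psi^y(y),\qquad t(\Psi)=z'\cdot\Psi^{mix}+\Psi^x(x).$$
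The pair $(s,t)$ is a commodity if $z'-z$ lists the values of the mixed monomials at $(x,y)$. For a commodity,
$$t(\Psi)-s(\Psi)=\Psi(x,y). \tag{4}$$
There are $\tau=\Theta(q^{20})$ terminals and $k=\Theta(q^{22})$ commodities.

A *cluster* is a tuple $\omega=(c,a,b,\zeta)$ with $a\in F$ and $b\in\kappa_c(Y)$. Here $\zeta$ is a linear functional on the space $I_\omega$ of polynomials in $\mathcal P$ that vanish at all points of $F^5$ with $\pi_c(x)=a$ and $\kappa_c(y)=b$. The cluster *contains*

- a source $s=(y,z)$ if $\kappa_c(y)=b$ and $s$ agrees with $\zeta$ on $I_\omega$;
- a sink $t=(x,z')$ if $\pi_c(x)=a$ and $t$ agrees with $\zeta$ on $I_\omega$.

For a commodity $j=(s,t)$, let $S_j$ be the set of clusters that contain $s$ and have $a\ne\pi_c(x)$. Let $T_j$ be the set of clusters that contain $t$ and have $b\ne\kappa_c(y)$. Then $|S_j|=O(q)$ and $|T_j|=O(q^{2/3})$.

The *labels* are the clusters together with two new symbols $\alpha_j,\beta_j$ for each commodity. For every $\omega'\in S_j\cup\{\alpha_j,\beta_j\}$, join the terminals of $j$ by an edge $(j,\omega')$. Each label has a length function with values in $\{0,1\}$:

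- For a cluster $\omega$, the function $\ell^\omega$ is one on $(j,\omega')$ exactly when $\omega\in T_j$ and $\omega'$ is not a cluster of the same type as $\omega$.
- The function $\ell^{\alpha_j}$ is one exactly on the edges $(j,\omega')$ with $\omega'\ne\alpha_j$.
- The function $\ell^{\beta_j}$ is one exactly on $(j,\alpha_j)$.

Let $g^\omega$ send one unit of commodity $j$ along each edge $(j,\omega)$, and let $d^\omega$ be its demand vector.

**Lemma 5.4** Every path of commodity $i$ has length at least one under $\sum_\omega d_i^\omega\ell^\omega$.

*Proof.* A direct edge is charged by $\alpha_i$ or $\beta_i$.

Let $i=(s,t)$ have coordinates $y$ and $x$. Any other simple path begins $s,\hat t,\hat s$, where $\hat t$ has coordinate $\hat x\ne x$ and $\hat s$ has coordinate $\hat y\ne y$. Let its second edge be $(j,\omega')$.

Choose a type $c$ with $\pi_c(\hat x)\ne\pi_c(x)$ and $\kappa_c(\hat y)\ne\kappa_c(y)$, different from the type of $\omega'$ if $\omega'$ is a cluster. At most four of the five types are excluded.

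Let $\omega$ be the cluster of type $c$ that contains $s$ and has $a=\pi_c(\hat x)$. By (4) it also contains $\hat t$. Thus $\omega\in S_i\cap T_j$. It follows that $d_i^\omega=1$ and that $\ell^\omega$ charges the second edge. ■

Say that there is a *conflict* from $\omega$ to $\omega'$ if the loads of $g^{\omega'}$ satisfy $\ell^\omega\circ g^{\omega'}>0$. No label conflicts with itself.

**Lemma 5.5** For all labels, $\ell^\omega\circ g^{\omega'}\le1$. There are $O(q^{71/3})$ conflicts, and each label takes part in $O(q^9)$ of them.

*Proof.* The first claim is immediate unless $\omega=(c,a,b,\zeta)$ and $\omega'=(c',a',b',\zeta')$ are clusters of different types. In that case we show that they determine the commodity $j=(s,t)$ with $\omega'\in S_j$ and $\omega\in T_j$.

For every affine function $A(y)$, the polynomial
$$\Psi_A=(\pi_{c'}(x)-a')(\kappa_c(y)-b)A(y)$$
lies in $I_\omega\cap I_{\omega'}$. By (4), its value at the coordinates of $j$ is $\zeta(\Psi_A)-\zeta'(\Psi_A)$. The value of $\Psi_1$ is nonzero by the definitions of $S_j$ and $T_j$. Dividing by it determines $y$. The value of $\Psi_1$ then determines $\pi_{c'}(x)$, which together with $\pi_c(x)=a$ determines $x$.

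The functional $s$ is known on $I_{\omega'}$, and by (4) it is now also known on $I_\omega$. These spaces contain $(\pi_{c'}-a')Q$ and $(\pi_c-a)Q$, respectively, for all $Q(y)$ of degree at most two. The mixed parts of these polynomials span $F^{18}$. Hence $z$ is determined, and so is $j$.

Each commodity gives $O(q\cdot q^{2/3})$ conflicts, which proves the second claim.

For the third, note that $I_\omega$ contains the polynomials $(\pi_c-a)Q$ and $x_2(\kappa_c-b)A$. Their mixed parts span a space of dimension $9+4=13$. A cluster therefore contains at most $q^5$ terminals with any given $x$ or $y$. It allows $O(q^{4/3})$ values of $y$ and $q$ values of $x$, so it contains $O(q^{19/3})$ sources and at most $q^6$ sinks.

Each terminal lies in $O(q^2)$ commodities. Thus a cluster takes part in
$$O(q^{19/3}\cdot q^2\cdot q^{2/3}+q^6\cdot q^2\cdot q)=O(q^9)$$
conflicts. The labels $\alpha_j$ and $\beta_j$ take part in $O(q)$. ■

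**Theorem 5.6** For infinitely many $\tau$ there is an undirected network with $\tau$ terminals, and a load cost, for which every routing has ratio $\Omega(\tau^{61/120}/\log^2\tau)$.

*Proof.* Choose $M=\Theta(q^{71/6})$ so that there are at most $M^2$ conflicts and each label takes part in at most $M$. Assign the labels to $M$ groups independently and uniformly. Let $\sigma=\lceil\log q\rceil$.

For two groups, possibly equal, the probability that $\sigma$ label-disjoint conflicts lead from the first to the second is at most $1/\sigma!$. The same bound holds for the event that a given label conflicts with $\sigma$ labels of a given group. Since $\sigma!$ exceeds every fixed power of $q$, some assignment avoids all these events.

In this assignment, consider the conflicts from one group to another. The endpoints of a maximal label-disjoint family meet all of them. There are fewer than $2\sigma$ endpoints, each meeting fewer than $2\sigma$ of these conflicts. Hence there are at most $4\sigma^2$.

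Define a monotone norm on loads by
$$\|f\|=\max_{\text{groups }\Gamma}\ \sum_{\omega\in\Gamma}\ell^\omega\circ|f| ,$$
with the absolute value taken entrywise. By Lemma 5.5, the demand $d^\Gamma=\sum_{\omega\in\Gamma}d^\omega$ has $OPT(d^\Gamma)\le4\sigma^2$.

For any routing $r$, Lemma 5.4 shows that its costs on the $M$ demands $d^\Gamma$ sum to at least
$$\sum_\omega\ell^\omega\circ\sum_id_i^\omega r_i\ge k .$$
Its ratio is therefore at least $k/(4\sigma^2M)=\Omega(q^{61/6}/\log^2q)$. The theorem follows from $\tau=\Theta(q^{20})$. ■

## 6 Algorithm Description

We return to congestion in arbitrary networks and assume $0<\epsilon\le1$. The algorithm computes a short sequence of length functions from randomly selected commodities. Every commodity, selected or not, then obtains its route from this sequence.

**Budgeted flows** For a positive length function $\ell$, let $\Phi(\ell)=u\circ\ell$. A flow $f$ of commodity $i$ is *affordable* if $f\le u$ and $\ell\circ f\le\Phi(\ell)/\sqrt k$. A maximum flow divided by $\sqrt k$ is affordable.

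Let $M_i$ be the maximum flow value. By binary search over the values $M_i(1+\epsilon)^{-j}$, $j\ge0$, find the largest one for which a minimum-cost flow is affordable. Denote this flow by $B_i(\ell)$, with ties broken deterministically. This takes $O(\log(2+\epsilon^{-1}\log k))$ minimum-cost flow computations.

Every affordable flow has value at most $(1+\epsilon)|B_i(\ell)|$. Any flow $g\le u$ of commodity $i$ becomes affordable when divided by $1+\sqrt k\,\ell\circ g/\Phi(\ell)$. Therefore
$$\frac{|g|}{|B_i(\ell)|}\le(1+\epsilon)\Big(1+\sqrt k\,\frac{\ell\circ g}{\Phi(\ell)}\Big). \tag{5}$$

**Preprocessing** Let $h=\lceil\sqrt k\rceil$, $R=\lceil2\epsilon^{-2}\ln(2m)\rceil$, and $T=Rh$. Start with $\ell_0=1/u$. For $t=0,\dots,T-1$, perform these steps.

1. Draw a uniformly random commodity $i$.
2. Compute $f^t=B_i(\ell_t)$.
3. Set $\ell_{t+1}(e)=\ell_t(e)(1+\epsilon f^t(e)/u(e))$ for every arc $e$.

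The output is the sequence of length functions. For $1\le j\le R$, the $j$th *epoch* consists of the indices $(j-1)h,\dots,jh-1$.

**Computing a route** Commodity $i$ independently draws a uniform index $t(i,j)$ from each epoch $j$. It computes
$$F_i=\frac1R\sum_{j=1}^RB_i(\ell_{t(i,j)})$$
and uses the route $r_i=F_i/|F_i|$.

## 7 Algorithm Analysis

Write $\Phi_t=\Phi(\ell_t)$. Then $\Phi_0=m$, and affordability gives
$$\Phi_{t+1}\le(1+\epsilon/\sqrt k)\,\Phi_t. \tag{6}$$
The first lemma shows that the sample controls the total load of all commodities.

**Lemma 7.1** With probability at least $1-1/(2m)$, every arc satisfies $\sum_iF_i(e)\le(1+O(\epsilon))\sqrt k\,u(e)$.

*Proof.* We use a standard concentration bound. Let $Y_t\in[0,1]$ have mean $\mu_t$ conditional on the past. Its conditional exponential moment at $\theta$ is at most $\exp((e^\theta-1)\mu_t)$. Markov's inequality with $\theta=\mp\epsilon$ shows that each of
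$$(1-e^{-\epsilon})\sum\mu_t\le\epsilon\sum Y_t+\epsilon^2R,\qquad \epsilon\sum Y_t\le(e^\epsilon-1)\sum\mu_t+\epsilon^2R \tag{7}$$
fails with probability at most $\exp(-\epsilon^2R)\le(2m)^{-2}$.

Fix an arc $e$ and let $Y_t=f^t(e)/u(e)$. Since $1+\epsilon Y_t\ge(1+\epsilon)^{Y_t}$, inequality (6) gives
$$(1+\epsilon)^{\sum Y_t}\le u(e)\ell_T(e)\le m\exp(\epsilon T/\sqrt k).$$
We have $\ln m\le\epsilon^2R$ and $R\le T/\sqrt k$, so $\sum Y_t\le(1+O(\epsilon))T/\sqrt k$. The first inequality of (7) gives the same bound for $\sum\mu_t$, where
$$\mu_t=\frac1k\sum_iB_i(\ell_t)(e)/u(e).$$

Now condition on the preprocessing. The quantity $R\sum_iF_i(e)/u(e)$ is a sum of independent variables in $[0,1]$. Its mean is
$$\frac kh\sum_t\mu_t\le(1+O(\epsilon))R\sqrt k .$$
The second inequality of (7) gives the claimed bound for $e$. A union bound over two events for each arc finishes the proof. ■

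The second lemma holds for every outcome of the random choices. The demands may therefore be chosen after the routing is known.

**Lemma 7.2** If $OPT(d)\le1$, there are numbers $c_i\ge0$ with $\sum_ic_i\le1$ and
$$d_i/|F_i|\le(1+O(\epsilon))(1+\sqrt k\,c_i).$$

*Proof.* Let $g$ meet the demands within the capacities, and put
$$c_i=\frac1R\sum_{j=1}^R\frac{\ell_{jh}\circ g_i}{\Phi_{jh}} .$$
Since $\sum_ig_i\le u$, these numbers sum to at most one.

For $t$ in epoch $j$ we have $\ell_t\le\ell_{jh}$. By (6) and $h\le2\sqrt k$, we also have $\Phi_{jh}\le\exp(2\epsilon)\Phi_t$. Convexity of the reciprocal gives
$$\frac{d_i}{|F_i|}\le\frac1R\sum_j\frac{d_i}{|B_i(\ell_{t(i,j)})|}.$$
Applying (5) to each term proves the lemma. ■

**Theorem 7.3** With probability at least $1-1/(2m)$, the routing is $(2+O(\epsilon))\sqrt k$-competitive for congestion. Preprocessing takes $O(\epsilon^{-2}\sqrt k\log m)$ budgeted flow computations, and each route takes $O(\epsilon^{-2}\log m)$ more.

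*Proof.* Assume the event of Lemma 7.1, and scale the demands so that $OPT(d)=1$. By Lemma 7.2 and $F_i\le u$, the congestion of an arc $e$ is
$$\sum_i\frac{d_i}{|F_i|}\,\frac{F_i(e)}{u(e)}\le(1+O(\epsilon))\Big(\sum_i\frac{F_i(e)}{u(e)}+\sqrt k\sum_ic_i\Big)\le(2+O(\epsilon))\sqrt k .$$
The numbers of budgeted flow computations are $T$ and $R$. ■

For fixed $\epsilon$, the sample size is optimal up to the factor $\log m$ in the following model. A *sampling scheme* knows the network, reads at most $S$ entries of the list of commodities, and writes a message. The route of a commodity may depend only on the network, the message, its own index and pair, and random bits.

**Theorem 7.4** Let $1\le\rho\le k/5$. A sampling scheme that, on every directed instance with $k$ commodities, is $\rho$-competitive for congestion with probability at least $3/4$ has $S\ge k/(60\rho)$.

*Proof.* Use the two-hub network of size $2k$ and the default list $(a_1,b_1),\dots,(a_k,b_k)$. Let $\Delta=\lfloor4\rho\rfloor+1\le5\rho$.

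Replace a random set of $\Delta$ entries by the pairs of a star. Its center and its ordered, distinct leaves are chosen uniformly among the terminals of index above $k$. A fair coin decides whether the center is a source or a sink. Unit demands on the star can be met with congestion one through the unit arcs at its leaves.

Suppose first that the routes are computed from the message for the default list. Each new pair has the same distribution for both outcomes of the coin. Its route therefore puts $1/2$ in expectation on the unit arc at the center. The total on that arc has mean $\Delta/2$ and is at most $\Delta$. With probability at least $1/3$ it is at least $\Delta/4>\rho$.

The actual message differs from the default one only if the run on the default list reads a replaced entry. This has probability at most $S\Delta/k$. Hence $1/3-S\Delta/k\le1/4$, and the bound follows. ■

## 8 Remarks

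The algorithm does not need exact lengths. Rounding the costs upward within a factor $1+\epsilon$, and rounding the trial values similarly, changes only the $O(\epsilon)$ terms. For fixed $\epsilon$, inequality (6) keeps $u(e)\ell_t(e)$ polynomial in $m$. With polynomially bounded integer capacities, the minimum-cost flow algorithm of [4] then gives preprocessing time $m^{1+o(1)}\sqrt k$. For all pairs this is $m^{1+o(1)}n$, followed by $m^{1+o(1)}$ time for each route requested.

Theorems 4.1 and 4.2 use no property of paths other than (1). They remain true when each commodity is restricted to its own family of paths, such as those with a bounded number of arcs, provided the optimum is restricted in the same way. The theorems of Section 4 are existence statements. For congestion, the linear program of [1] finds a routing that meets the bound of Theorem 4.1 in polynomial time.

Three gaps remain. For all pairs in directed networks, the leading constant of $n$ lies between $1/4$, given by the two-hub network, and $1$. The sampling algorithm loses a factor of two against Theorem 4.1. For arbitrary load costs in undirected networks, the exponent of $\tau$ lies between $61/120$ and $3/4$.
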